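# Certified Path Integral Sampler: ruling out mode collapse for attractive targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Path Integral Sampler (PIS) learns a control that carries Brownian motion to an unnormalized density. Its training objective equals a KL divergence only up to the unknown normalizing constant. A sampler that misses a mode can therefore look perfect, and training may never find that mode. We address both problems for *attractive* targets, whose log-density has nonnegative mixed second derivatives. We assume that the log-density ratio to the Gaussian has bounded first and second derivatives, and we assume nothing about mixing. Ferromagnetic Ising models with arbitrary fields are covered at every temperature.

We run the control on an ordered curve of starting points driven by one Brownian motion. For every control obeying the same bound as the gradient, the KL divergence of the sampler is at most a computable residual along this curve. This gives a polynomial-time test that rejects inaccurate samplers and accepts controls that are uniformly within an inverse polynomial of the optimal one. It needs neither target samples nor the normalizing constant. We also show that the best PIS loss in any class of such bounded controls can be matched with polynomially many calls to an agnostic learner for that class. Without attractiveness, both tasks require exponentially many evaluations of the target.

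## 1 Introduction

Consider sampling from a distribution $\mu$ on $\mathbb R^d$ when only $\hat\mu=Z\mu$ can be evaluated. If $\mu$ has separated modes, it is hard both to produce good samples and to know whether the samples are good.

Variational methods maximize a lower bound on $\log Z$. The Path Integral Sampler of Zhang & Chen (2022), which builds on Tzen & Raginsky (2019), does so over the drift of a diffusion. The gap in its bound is a KL divergence, which Zhang & Chen propose as an evaluation metric. But this gap cannot be computed without $Z$, and nonconvex training need not make it small. Upper bounds on $\log Z$ that are used for evaluation require exact target samples (Grosse et al., 2015; Blessing et al., 2024). Score-based criteria evaluated on the generated samples overlook isolated modes (Wenliang & Kanagawa, 2020). Diagnostics without ground truth have been proposed (Xu, 2026), but no efficient test is reliable for all smooth targets (Theorem 5 below).

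Monte Carlo methods face the same difficulty. For attractive models, coupling from the past certifies its own output (Propp & Wilson, 1996). It terminates only when the highest and lowest chains meet, which can take exponential time when several phases are stable.

In this work we show that a learned control can be certified for attractive targets even when the highest and lowest trajectories never meet. We join them by an ordered curve of trajectories, called a *string*, and check a local optimality condition along it. If the condition nearly holds on this one-dimensional random set, the sampler is close to the target on all of $\mathbb R^d$.

The proof is a stochastic and quantitative form of Weierstrass's principle that an extremal embedded in a field of extremals is optimal (see Giaquinta & Hildebrandt, 1996). It combines martingale duality for stochastic control (Rogers, 2007; Brown et al., 2010) with the greedy inequality for supermodular functions (Edmonds, 1970; Lovász, 1983; Bach, 2019). Evolving and refining a curve is an idea from the string method (E et al., 2002).

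The closest earlier work bounds $\log Z$ for discrete attractive models by combinatorial optimization (Hazan & Jaakkola, 2012; Djolonga & Krause, 2015; Shpakova & Bach, 2016). Those bounds are efficient but not tight in general. Hazan & Jaakkola also give an exact formula that alternates expectations and maximizations, at exponential cost. Estimating $Z$ from scratch contains the problem #BIS of counting independent sets in bipartite graphs, for which Liu & Yin (2026) achieve time $\exp(\widetilde O(n^{1/3}))$. We do not improve that running time. We show that *verifying* a learned solution takes only polynomial time.

Our contributions are as follows. The first three assume an attractive target with bounded derivatives and suitably bounded controls. 1). We bound the KL divergence of PIS by a quantity computed from the control and the target's gradient alone. The control needs no smoothness or special architecture. 2). We obtain a polynomial-time test that is sound for every such control and accepts controls with inverse-polynomial uniform error. It yields a program checker for ferromagnetic Ising partition functions with arbitrary fields. 3). We reduce global minimization of the PIS loss to agnostic supervised learning. 4). We show that testing and training both need exponentially many queries when attractiveness is dropped.

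## 2 Stochastic control and attractive targets

Inequalities, maxima and minima of vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. We take the horizon to be $1$, since other horizons follow by rescaling space. Operations on real numbers and Gaussian draws have unit cost.

### 2.1 The PIS loss

Let $w_t$ be a standard Brownian motion in $\mathbb R^d$, let $\mu^0=\mathcal N(0,I)$, and put
$$G=\log(\hat\mu/\mu^0),\qquad\text{so that}\qquad Z=\mathbb E\,e^{G(w_1)}.$$
Fix a number of steps $N$. Write $h=1/N$, $t_k=kh$, $\mathcal F_k=\sigma(w_{t_1},\dots,w_{t_k})$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

A *control* is a sequence $v_0,\dots,v_{N-1}$ of square-integrable vectors, where $v_k$ is $\mathcal F_k$-measurable. It generates
$$a_0=0,\qquad a_{k+1}=a_k+hv_k,\qquad x_k=w_{t_k}+a_k ,$$
and the sample is $x_N$. A *feedback control* is a Borel function $u(t,x)$, used through $v_k=u(t_k,x_k)$. PIS maximizes $J$, or equivalently minimizes the loss $\mathcal L$:
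$$J(v)=\mathbb E\Big[G(x_N)-\frac h2\sum_{k<N}\|v_k\|_2^2\Big],\qquad \mathcal L(v)=\log Z-J(v).$$

Let $\mathcal Q^v$ be the law of $(x_1,\dots,x_N)$ and let $d\mathcal Q^*=Z^{-1}e^{G(x_N)}d\mathcal Q^0$. The chain rule and data processing give
$$D_{\rm KL}\big(\mathrm{Law}(x_N)\,\|\,\mu\big)\le D_{\rm KL}(\mathcal Q^v\|\mathcal Q^*)=\mathcal L(v).\tag{1}$$
Simulation estimates $J$. Our goal is to bound $\mathcal L$.

### 2.2 Attractive targets

**Condition 1 (attractiveness).** $G$ is $C^2$ and $\partial_i\partial_jG\ge0$ for all $i\ne j$.

**Condition 2 (bounded derivatives).** $G$ is $C^2$, and for a known $L\ge1$ we have $|\partial_iG|\le L$ and $|\partial_i\partial_jG|\le L^2$ for all $i,j$.

Condition 1 says that $\mu$ is log-supermodular, or $\mathrm{MTP}_2$. It places no restriction on single-site potentials or on the strength of attraction. In particular, it allows exponentially many modes and exponentially slow mixing.

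Lattice $\phi^4$ models with arbitrary external fields satisfy Condition 1. To meet Condition 2, one can compose $G$ coordinatewise with a smooth nondecreasing map that is the identity on a large interval and constant far outside it. This preserves Condition 1 and leaves $\hat\mu$ unchanged on a large box. Our results then apply to the modified target.

The optimal control in continuous time is
$$u^*(t,x)=\nabla\log\mathbb E\,e^{G(x+w_{1-t})}.$$
Its coordinates lie in $[-L,L]$. We call a control *$L$-bounded* if it has the same property. Clipping the output of a network enforces this and cannot increase its distance from $u^*$.

## 3 Certified Path Integral Sampler

Along an optimal trajectory, $u^*$ is a martingale that ends at $\nabla G$. This first-order condition also underlies adjoint matching (Domingo-Enrich et al., 2025). A collapsed sampler can satisfy it almost exactly on its own trajectories, so we must check it elsewhere.

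### 3.1 Strings of trajectories

A *string* is a continuous, piecewise linear, nondecreasing map $b:[-1,1]\to\mathbb R^d$. Algorithm 1 moves a string by the control, with the same noise at every point.

> **Algorithm 1: Evolving a string**
>
> **Input:** an $L$-bounded feedback control $u$ and a Brownian path $w$.
>
> Set $b_0(s)=2Ls\mathbf 1$, with knots $\{-1,0,1\}$. For $k=0,\dots,N$:
>
> 1. **Refine.** If $b_k$ has $\ell_1$ length $\lambda>h^2$ between two consecutive knots, add knots that divide this interval into $\lceil\lambda/h^2\rceil$ equal parts.
> 2. **Finish.** If $k=N$, set $p_N(s)=\nabla G(w_1+b_N(s))$ at the knots, interpolate linearly, and stop.
> 3. **Move.** At each knot set $c(s)=b_k(s)+h\,u(t_k,w_{t_k}+b_k(s))$.
> 4. **Reorder.** At a knot $s\ge0$, let $b_{k+1}(s)$ be the maximum of $c$ over the knots in $[0,s]$. At a knot $s\le0$, use the minimum over the knots in $[s,0]$. Interpolate linearly.
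> 5. **Record** the velocity $p_k=(b_{k+1}-b_k)/h$.

The point $s=0$ is the PIS trajectory itself: $b_k(0)=a_k$ and $p_k(0)=v_k$. Each $b_{k+1}$ is an $\mathcal F_k$-measurable string.

Since $b_k$ is nondecreasing and $u$ is $L$-bounded, step 4 gives $\|p_k(s)\|_\infty\le L$. The same bound holds for $p_N$. Hence, for all $k$ and $i$,
$$[-L,L]\subseteq b_{k,i}([-1,1])\subseteq[-3L,3L].\tag{2}$$
A string therefore has $\ell_1$ length at most $6Ld$, however strongly the flow separates nearby points. Each refinement adds at most $6LdN^2$ knots.

### 3.2 An upper bound on the loss

Let $D_k=p_{k+1}-p_k$. The *string residual* is
$$\mathcal C(u)=\sum_{k<N}\sum_{i=1}^d\mathbb E\Big[\int_{-1}^1\big|\mathbb E_kD_{k,i}(s)\big|\,db_{k+1,i}(s)+hL\max_s|D_{k,i}(s)|\Big]+4dL^3h^2.\tag{3}$$
The integral measures how far the velocity is from being a martingale. The other two terms pay for discretization.

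**Theorem 1 (Soundness; proof in Appendix B).** *Under Conditions 1 and 2, every $L$-bounded feedback control $u$ satisfies, for every $N$,*
$$D_{\rm KL}\big(\mathrm{Law}(x_N)\,\|\,\mu\big)\le\mathcal L(u)\le\mathcal C(u).$$
*In particular, $J(u)\le\log Z\le J(u)+\mathcal C(u)$.*

No mixing time or Lipschitz constant of $u$ appears. The integral in (3) weights points by length rather than by probability, so it sees the nearly empty regions between modes. This is how a criterion that uses only $\nabla G$ can control the weights of the modes.

The bound is also small for good controls. Write $\rho_N=L^5d^{5/2}N^{-1/2}$.

**Theorem 2 (Completeness; proof in Appendix C).** *Assume Conditions 1 and 2, and let $N\ge2dL^2$. Let $u$ be an $L$-bounded feedback control. Suppose that at each step the largest value of $\|u-u^*\|_\infty$, over the points where Algorithm 1 evaluates $u$, has expectation at most $\epsilon$. Then*
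$$\mathcal C(u)\le21\,LdN\epsilon+80\rho_N .$$

The hypothesis holds if $u$ is uniformly within $\epsilon$ of $u^*$. Zhang & Chen (2022) assume uniform bounds of this kind in their Wasserstein and effective sample size guarantees. Here such a bound is needed only to make the certificate small. The certificate is valid without it.

### 3.3 A polynomial-time test

Each conditional expectation in (3) concerns a single Gaussian increment. It can be estimated by redrawing that increment, and the resulting bias is upward.

**Theorem 3 (Proof in Appendix D).** *Assume Conditions 1 and 2. Let $\eta,\alpha\in(0,1)$ and $N=\lceil(640L^5d^{5/2}/\eta)^2\rceil$. There is a randomized test that uses $\mathrm{poly}(d,L,1/\eta)\log(2/\alpha)$ operations and evaluations of $u$ and $\nabla G$. For every $L$-bounded feedback control $u$:*

1. *If the $N$-step sampler has $\mathcal L(u)>\eta$, the test rejects with probability at least $1-\alpha$.*
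2. *If $\|u(t_k,x)-u^*(t_k,x)\|_\infty\le\eta/(168LdN)$ for all $k<N$ and all $x$, the test accepts with probability at least $1-\alpha$.*

By (1) and Pinsker's inequality, the test is unlikely to accept any sampler that misstates the probability of some event by more than $\sqrt{\eta/2}$. An accepted control also brackets $\log Z$. It can therefore be used to evaluate any other sampler that provides a variational lower bound for the same target.

### 3.4 Training to global optimality

The ordering that makes certification possible also makes exploration easy. Fix $N$ and a class $\mathcal U$ of $L$-bounded controls, such as all networks of a given architecture. For $1\le k\le N$, let $\mathcal H_k$ consist of the indicators of the events
$$\{a^u_{k,i}\ge c\},\qquad u\in\mathcal U,\quad i\le d,\quad c\in\mathbb R ,$$
where $a^u$ is the accumulated drift of $u$. These are classifiers whose input $\xi$ is the first $k-1$ noise increments.

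An *agnostic learner for $\mathcal U$* receives $k$, an accuracy $\tau$, a failure probability, and independent examples $(\xi,y)$ with $y\in[-1,1]$. Except with that probability, it returns a function $f$ with values in $[0,1]$ such that
$$\mathbb E[yf(\xi)]\ge\sup_{\chi\in\mathcal H_k}\mathbb E[y\chi(\xi)]-\tau .$$
This is ordinary cost-sensitive classification with Gaussian inputs. The learner has no access to the target.

**Theorem 4 (Proof in Appendix E).** *Assume Conditions 1 and 2, let $\eta\in(0,1)$, and suppose an agnostic learner for $\mathcal U$ is given. A randomized algorithm returns a control $v$, possibly path-dependent and outside $\mathcal U$, with*
$$\mathbb E\,\mathcal L(v)\le\inf_{u\in\mathcal U}\mathcal L(u)+\eta .$$
*It calls the learner $\mathrm{poly}(d,L,N,1/\eta)$ times, with inverse-polynomial accuracy and failure probability. Producing one example, drawing one sample from $v$, and the remaining work each take polynomially many operations and evaluations of $G$ and of the learned functions.*

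*If $\mathcal U$ is finite and computation time is not limited, no learner need be given, and $\mathrm{poly}(d,L,N,1/\eta)\log(2|\mathcal U|)$ evaluations of $G$ suffice.*

No warm start, annealing path or coverage assumption is used. The algorithm maintains an ordered family of controls, which forms a string in the space of discrete paths. In suitable coordinates the average of $J$ over this family is concave.

**Training by regression:** The learner can be replaced by least-squares regression on the same examples. Suppose that $N\ge2dL^2$ and that every regression has excess risk at most $\tau^2$, with the inverse-polynomial $\tau$ of Appendix E. Then the output satisfies $\mathbb E\mathcal L(v)\le\eta+80\rho_N$.

## 4 Examples

### 4.1 Ferromagnetic Ising models with arbitrary fields

Consider a simple graph on $n$ vertices, with couplings $\beta_e\in[0,\beta]$ and fields $f_r\in\mathbb R$. Its partition function is
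$$Z=\sum_{\sigma\in\{\pm1\}^n}\exp\Big(\sum_{e=\{r,r'\}}\beta_e\sigma_r\sigma_{r'}+\sum_rf_r\sigma_r\Big).$$
With fields of both signs, approximating $Z$ is equivalent to approximating #BIS (Goldberg & Jerrum, 2007). No polynomial-time approximation scheme is known. Theorem 3 shows that the problem can nevertheless be checked, in the sense of Blum & Kannan (1995).

**Corollary 1.** *Let $P$ be any fixed deterministic subroutine that is claimed to approximate such partition functions to a requested relative tolerance. There is a randomized algorithm that outputs either "fail" or a number $\hat\ell$. It uses $\mathrm{poly}(n,1+\beta,1/\eta)\log(2/\alpha)$ operations and calls to $P$, at inverse-polynomial tolerance, and has two guarantees:*

1. *For every $P$, it outputs a number with $|\hat\ell-\log Z|>\eta$ with probability at most $\alpha$.*
2. *If $P$ is correct on all inputs, it outputs "fail" with probability at most $\alpha$.*

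*Proof.* A graph without edges is trivial. Otherwise give each edge a coordinate and set
$$G(x)=\sum_r\log\Big(2\cosh\Big(f_r+\sum_{e\ni r}\sqrt{\beta_e}\,x_e\Big)\Big)-\sum_e\beta_e .$$
Expanding the hyperbolic cosines and integrating gives $\mathbb Ee^{G(w_1)}=Z$. Conditions 1 and 2 hold with $L=\max(1,2\sqrt\beta)$.

The same expansion shows that, for $e=\{r,r'\}$,
$$u^*_e(t,x)=\sqrt{\beta_e}\;\mathbb E[\sigma_r+\sigma_{r'}].$$
The expectation is in the Ising model with couplings $(1-t)\beta_e$ and fields $f_r+\sum_{e\ni r}\sqrt{\beta_e}x_e$. Pinning a spin gives another model of this type, up to a known factor. So four calls to $P$ give an estimate of $u_e^*$, whose error is $O(L)$ times the tolerance if $P$ is correct.

Clip these estimates to $[-L,L]$, using $0$ when an answer of $P$ is not positive. Whatever $P$ does, this defines an $L$-bounded feedback control $u$. Run the test with parameters $\eta/2$ and $\alpha/2$, and output "fail" if it rejects. Otherwise output a median-of-means estimate of $J(u)$ with error $\eta/2$ and failure probability $\alpha/2$. This takes polynomially many samples, because $|G(x_N)-G(0)|\le L\|w_1\|_1+L^2d$ and the control cost is at most $L^2d/2$. Both claims follow from Theorem 3. ∎

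### 4.2 A hidden mode

**Theorem 5 (Proof in Appendix F).** *For $d\ge23$ there is a family of targets that satisfy Condition 2 with $L=16$ and include $G=0$, with the following property. Consider any randomized algorithm making at most $e^{d/8}/16$ queries to $G$ and its derivatives.*

1. *Suppose it accepts the control $u=0$ with probability at least $2/3$ when $G=0$, where that control is optimal. Then it accepts $u=0$ with probability at least $1/2$ on some target with $\mathcal L(0)\ge d$.*
2. *Suppose it outputs a control. Then on some target its expected loss is at least $d$ larger than the loss of one of the $2^d$ constant controls with entries $\pm3$.*

Thus Theorems 3 and 4 fail without Condition 1.

The family also contains an attractive target with $\mathcal L(0)\ge d$, on which the uncontrolled sampler has unnormalized importance weight exactly $1$ with probability at least $1-e^{-d/8}$. Its empirical effective sample size looks perfect. So even for attractive targets, a test must look beyond the sampler's own trajectories.

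## 5 Conclusion

**Contributions.** For attractive targets with bounded derivatives, first-order optimality along one evolving curve certifies global accuracy. This turns the PIS loss into a quantity that can be bounded in polynomial time. The same structure reduces global training to agnostic supervised learning.

**Limitations.** We do not obtain an unconditional polynomial-time sampler. We have not shown that an accurate control has a small network, and agnostic learning can be computationally hard. The test may reject an accurate sampler whose control is poor away from its own trajectories. The polynomial exponents are large and have not been optimized, and we report no experiments.

## A Preliminary lemmas

The first lemma collects known facts about the optimal control (Föllmer, 1985; Karlin & Rinott, 1980; Tzen & Raginsky, 2019).

**Lemma 1.** *Under Conditions 1 and 2:*

1. *$|u_i^*|\le L$ and $|\partial_ju_i^*|\le2L^2$. Hence $\|u^*(t,x)-u^*(t,y)\|_\infty\le2L^2\|x-y\|_1$.*
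2. *$\partial_ju^*_i\ge0$ for $i\ne j$.*
3. *Along any solution of $dX_t=u^*(t,X_t)dt+dw_t$, we have $d[u^*(t,X_t)]=\nabla u^*(t,X_t)\,dw_t$.*
4. *For the solution with $X_0=0$, we have $\log Z=\mathbb E\big[G(X_1)-\frac12\int_0^1\|u^*(t,X_t)\|_2^2dt\big]$.*

*Proof.* Let $V(t,x)=\log\mathbb Ee^{G(x+w_{1-t})}$. Let $\langle\cdot\rangle$ denote expectation under the law of $x+w_{1-t}$ tilted by $e^G$. Then $\nabla V=\langle\nabla G\rangle$ and $\nabla^2V=\langle\nabla^2G\rangle+\mathrm{Cov}(\nabla G)$, which gives claim 1.

For claim 2 we use the following theorem of Karlin & Rinott (1980). If a nonnegative function satisfies $f(y\vee y')f(y\wedge y')\ge f(y)f(y')$, then so does any function obtained by integrating out some of its variables. For positive $C^2$ functions, this inequality is equivalent to nonnegative mixed second derivatives of $\log f$. For $t<1$, apply the theorem to $\exp\big(G(y)-\|y-x\|_2^2/(2-2t)\big)$ and integrate over $y$. For $t=1$ the claim is Condition 1.

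For $t<1$, the function $V$ is smooth and solves $\partial_tV+\frac12\Delta V+\frac12\|\nabla V\|_2^2=0$. Itô's formula gives claim 3 and $dV(t,X_t)=\frac12\|u^*\|_2^2dt+u^*\cdot dw_t$. Both identities extend to $t=1$ by continuity and claim 1. Taking expectations in the second gives claim 4. ∎

The next lemma is the greedy inequality in continuous form. All integrals are oriented.

**Lemma 2.** *Let $F\in C^2(\mathbb R^n)$ have $\partial_i\partial_jF\ge0$ for $i\ne j$, and let $b$ be a string in $\mathbb R^n$. Let $s_*,s_1,\dots,s_n\in[-1,1]$ and $z_i=b_i(s_i)$. Then*
$$F(z)-F(b(s_*))\le\sum_i\int_{s_*}^{s_i}\partial_iF(b(s))\,db_i(s).$$

*Proof.* The path $c_i(s)=b_i(\min(s,s_i))$ runs from $b(-1)$ to $z$. For $s\le s_i$ we have $c_i(s)=b_i(s)$ and $c(s)\le b(s)$, so $\partial_iF(c(s))\le\partial_iF(b(s))$. Therefore
$$F(z)-F(b(-1))=\sum_i\int_{-1}^{s_i}\partial_iF(c)\,db_i\le\sum_i\int_{-1}^{s_i}\partial_iF(b)\,db_i .$$
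Now subtract the identity $F(b(s_*))-F(b(-1))=\sum_i\int_{-1}^{s_*}\partial_iF(b)\,db_i$. ∎

The last lemma bounds what a competing control can gain by changing its position along a moving string.

**Lemma 3.** *Let $b$ and $\tilde b=b+hp$ be strings in $\mathbb R$. If $z=b(s)$ and $\tilde z=\tilde b(\tilde s)$, then*
$$\int_0^{\tilde s}p\,d\tilde b-\int_0^sp\,db\le\frac{(\tilde z-z)^2}{2h}-\frac h2p(0)^2 .$$

*Proof.* Since $db=d\tilde b-h\,dp$, the left side equals
$$\int_s^{\tilde s}p\,d\tilde b+\frac h2p(s)^2-\frac h2p(0)^2 .$$
Because $b$ is nondecreasing, $p(r)\le(\tilde b(r)-z)/h$ for $r\ge s$, and the reverse inequality holds for $r\le s$. Because $\tilde b$ is nondecreasing, for either order of $s$ and $\tilde s$ we get
$$\int_s^{\tilde s}p\,d\tilde b\le\int_s^{\tilde s}\frac{\tilde b-z}{h}\,d\tilde b=\frac{(\tilde z-z)^2}{2h}-\frac h2p(s)^2 .\qquad∎$$

## B Proof of Theorem 1

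Let $X$ be the optimal diffusion from $0$, driven by the same Brownian motion as the strings. Put
$$z_k=\int_0^{t_k}u^*(t,X_t)\,dt .$$
Then $z_k\in[-L,L]^d$ and $\|z_{k+1}-z_k\|_\infty\le hL$. Also $z_k$ is measurable with respect to $\mathcal G_k=\sigma(w_t:t\le t_k)$. Lemma 1(4) and Jensen's inequality give
$$\log Z\le\mathbb E\Big[G(w_1+z_N)-\sum_{k<N}\frac{\|z_{k+1}-z_k\|_2^2}{2h}\Big].\tag{4}$$

For a continuous $q:[-1,1]\to\mathbb R$ and $z\in[-L,L]$, define
$$I_{k,i}[q](z)=\int_0^sq\,db_{k,i},\qquad\text{where }b_{k,i}(s)=z .$$
Such an $s$ exists by (2). Its choice does not matter, since $b_{k,i}$ is constant between any two choices. The function $I_{k,i}[q]$ is linear in $q$, vanishes at $z=a_{k,i}$, and is Lipschitz with constant $\max|q|$. Set
$$\Phi_k=\sum_iI_{k,i}[p_{k,i}](z_{k,i}),\qquad R_k=\sum_iI_{k+1,i}[D_{k,i}](z_{k+1,i}).$$
Note that $\Phi_0=0$.

**The terminal time.** After refinement, $b_N$ has $\ell_1$ length at most $h^2$ between consecutive knots. So $p_N(s)$ is within $2L^2h^2$ of $\nabla G(w_1+b_N(s))$ in every coordinate. Apply Lemma 2 to $G(w_1+\cdot)$ and $b_N$, with $s_*=0$. Since $|z_{N,i}-a_{N,i}|\le2L$,
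$$G(w_1+z_N)\le G(x_N)+\Phi_N+4dL^3h^2.\tag{5}$$

**One step.** From $p_{k+1}=p_k+D_k$ we have
$$\Phi_{k+1}=\sum_iI_{k+1,i}[p_{k,i}](z_{k+1,i})+R_k .$$
Apply Lemma 3 to each coordinate of $b_k$ and $b_{k+1}=b_k+hp_k$. Since $p_k(0)=v_k$,
$$\Phi_{k+1}-\Phi_k\le\frac{\|z_{k+1}-z_k\|_2^2}{2h}-\frac h2\|v_k\|_2^2+R_k.\tag{6}$$
Sum (6) over $k$ and combine it with (4) and (5). This gives
$$\log Z\le J(u)+\sum_{k<N}\mathbb ER_k+4dL^3h^2.\tag{7}$$

**The remainder.** The Lipschitz bound gives
$$R_k\le\sum_i\Big(I_{k+1,i}[D_{k,i}](z_{k,i})+hL\max_s|D_{k,i}(s)|\Big).$$
Both $z_k$ and $b_{k+1}$ are $\mathcal G_k$-measurable. The bounded function $D_k$ depends only on $w_{t_1},\dots,w_{t_{k+1}}$, so $\mathbb E[D_k(s)\mid\mathcal G_k]=\mathbb E_kD_k(s)$. By Fubini's theorem,
$$\mathbb E\big[I_{k+1,i}[D_{k,i}](z_{k,i})\,\big|\,\mathcal G_k\big]=I_{k+1,i}[\mathbb E_kD_{k,i}](z_{k,i})\le\int_{-1}^1|\mathbb E_kD_{k,i}|\,db_{k+1,i}.$$
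Substituting into (7) gives $\mathcal L(u)\le\mathcal C(u)$. The other assertions follow from (1). ∎

## C Proof of Theorem 2

Let $\epsilon_k$ be the largest error at step $k$, with $\epsilon_N=0$, and put $e_k=\epsilon_k+2L^2h^2$. Then $\mathbb Ee_k\le\bar e:=\epsilon+2L^2h^2$.

**The velocity follows the optimal control.** We claim that for all $s$ and all $k\le N$,
$$\|p_k(s)-u^*(t_k,w_{t_k}+b_k(s))\|_\infty\le e_k.\tag{8}$$
By Lemma 1(1,2) and $2hL^2\le1$, the Jacobian of $x\mapsto x+hu^*(t_k,x)$ has nonnegative entries. Hence
$$c^*(s)=b_k(s)+hu^*(t_k,w_{t_k}+b_k(s))$$
is nondecreasing in $s$. At the knots, $\|c-c^*\|_\infty\le h\epsilon_k$. Reordering leaves $c^*$ unchanged and is nonexpansive in the supremum norm. So (8) holds at the knots with $\epsilon_k$ in place of $e_k$. For $k=N$ this holds by definition, since $u^*(1,\cdot)=\nabla G$. By Lemma 1(1), interpolation adds at most $2L^2h^2$. This proves (8).

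**One step of the optimal control.** Condition on $\mathcal F_k$, fix $s$ and $i$, and write
$$x=w_{t_k}+b_k(s),\qquad \xi=w_{t_{k+1}}-w_{t_k},\qquad f(\xi)=u_i^*(t_{k+1},x+hp_k(s)+\xi).$$
Start the optimal diffusion $X$ from $x$ at time $t_k$, and put $M_t=u^*(t,X_t)-u^*(t_k,x)$. By Lemma 1(1,3), $M$ is a martingale with $\mathbb E_k|M_{t,j}|\le2L^2\sqrt{dh}$ for $t\le t_{k+1}$ and every $j$. Moreover,
$$X_{t_{k+1}}-(x+hp_k(s)+\xi)=\int_{t_k}^{t_{k+1}}M_t\,dt+h\big(u^*(t_k,x)-p_k(s)\big).$$
The conditional mean of the $\ell_1$ norm of this vector is at most $hd(2L^2\sqrt{dh}+e_k)$. The martingale property, Lemma 1(1) and $2L^2dh\le1$ now give
$$|\mathbb E_kf(\xi)-u_i^*(t_k,x)|\le e_k+\kappa,\qquad\kappa=4L^4(dh)^{3/2}.\tag{9}$$
Lemma 1(1) also gives, uniformly in $s$,
$$|f(\xi)-\mathbb E_kf(\xi)|\le2L^2(\|\xi\|_1+\mathbb E\|\xi\|_1),\qquad \mathbb E\|\xi\|_1\le d\sqrt h.\tag{10}$$

**Summation.** By (8), $D_{k,i}(s)$ is within $e_k+e_{k+1}$ of $f(\xi)-u_i^*(t_k,x)$. So (9) and (10) imply
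$$|\mathbb E_kD_{k,i}(s)|\le2e_k+\mathbb E_ke_{k+1}+\kappa,\qquad \mathbb E\max_s|D_{k,i}(s)|\le3\bar e+\kappa+4L^2d\sqrt h .$$
Each measure $db_{k+1,i}$ has mass at most $6L$. Therefore
$$\begin{aligned}\mathcal C(u)&\le6LdN(3\bar e+\kappa)+Ld\,(3\bar e+\kappa+4L^2d\sqrt h)+4dL^3h^2\\&\le21LdN\epsilon+32\rho_N+46L^3dh .\end{aligned}$$
Since $L^3dh\le\rho_N$, the theorem follows. ∎

## D Proof of Theorem 3

Run Algorithm 1. After computing $b_{k+1}$, draw $m$ additional independent copies of the next Brownian increment and compute $p_{k+1}$ for each. Replace $\mathbb E_kD_k$ in (3) by the resulting average, and omit the outer expectation. Call the result $\widehat{\mathcal C}$.

All the functions involved are linear between consecutive knots, and there are $O(LdN^3)$ knots. So $\widehat{\mathcal C}$ can be computed exactly at cost $\mathrm{poly}(d,L,N,m)$.

Each coordinate of $p_{k+1}(s)$ has conditional variance at most $L^2$. Jensen's inequality and the triangle inequality give
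$$\mathcal C(u)\le\mathbb E\widehat{\mathcal C}\le\mathcal C(u)+6L^2dN/\sqrt m .$$
Take $m=\lceil(24L^2dN/\eta)^2\rceil$, so that the last term is at most $\eta/4$.

The chosen $N$ is at least $2dL^2$, and $|D_{k,i}|\le2L$. Hence $0\le\widehat{\mathcal C}\le B:=16L^2dN$. Average $\lceil8B^2\eta^{-2}\log(2/\alpha)\rceil$ independent copies of $\widehat{\mathcal C}$, and accept if the average is at most $3\eta/4$. By Hoeffding's inequality, the average is within $\eta/4$ of $\mathbb E\widehat{\mathcal C}$ with probability at least $1-\alpha$.

In case 1, Theorem 1 gives $\mathbb E\widehat{\mathcal C}>\eta$. In case 2, Theorem 2 gives $\mathcal C(u)\le\eta/8+\eta/8$, so $\mathbb E\widehat{\mathcal C}\le\eta/2$. Both claims follow. ∎

## E Proof of Theorem 4

Identify a control with $a=(a_1,\dots,a_N)$, where $a_k$ is $\mathcal F_{k-1}$-measurable and $a_0=0$. Then $J=\mathbb EF(a)$, where
$$F(a)=G(w_1+a_N)-\sum_{k<N}\frac{\|a_{k+1}-a_k\|_2^2}{2h}.$$
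For each realization of the noise, $F$ has nonnegative mixed second derivatives on $\mathbb R^{Nd}$. On $[-L,L]^{Nd}$ its first derivatives are bounded by $5LN$.

**Step 1: a grid.** Let $m=\lceil24NdL^2/\eta\rceil$ and $\delta=2L/m\le Lh$. For $u\in\mathcal U$, round each $a^u_{k,i}$ with $k\ge1$ down to the grid $\{-L+l\delta:0\le l\le m\}$, and call the result $z^u$. Each coordinate of each increment has size at most $Lh$ and changes by at most $\delta$. Hence
$$|F(z^u)-F(a^u)|\le Ld\delta+\tfrac32NdL\delta\le\eta/4.\tag{11}$$

Use indices $j=(k,i,l)$ with $1\le l\le m$. There are $n=Ndm$ of them. Encode $z^u$ by the indicators $\chi^u_j$ of the events $\{a^u_{k,i}\ge-L+l\delta\}$. Then $\chi_j^u\in\mathcal H_k$, and $\chi^u$ lies in the convex set
$$\Theta=\{\theta\in[0,1]^n:\theta_{k,i,1}\ge\dots\ge\theta_{k,i,m}\text{ for all }k,i\}.$$
For $\theta\in\Theta$ and $s\in(0,1)$, define the grid point
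$$A(\theta,s)_{k,i}=-L+\delta\,\#\{l:\theta_{k,i,l}>s\}.$$
Call a random $\theta$ *adapted* if each $\theta_{k,i,l}$ is $\mathcal F_{k-1}$-measurable. In that case $A(\theta,s)$ is a control for every $s$.

**Step 2: a staircase.** Sort the indices by decreasing $\theta_j$. Break ties by increasing $l$, and then by any fixed rule. Starting at $-L\mathbf 1$, raise coordinate $(k,i)$ by $\delta$ for each index $(k,i,l)$ in turn. This traces a string in $\mathbb R^{Nd}$.

Write the increment of $F$ at index $j$ as $\Gamma g_j$, where $\Gamma=5LN\delta$. Then $|g_j|\le1$, and computing $g$ takes at most $n+1$ evaluations of $G$. Every $A(\theta,s)$ is a vertex of the staircase, so
$$\int_0^1F(A(\theta,s))\,ds=F(-L\mathbf 1)+\Gamma\langle g,\theta\rangle .$$
Lemma 2, with $s_*=-1$, gives $F(z^u)\le F(-L\mathbf 1)+\Gamma\langle g,\chi^u\rangle$. Thus
$$F(z^u)-\int_0^1F(A(\theta,s))\,ds\le\Gamma\langle g,\chi^u-\theta\rangle.\tag{12}$$

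**Step 3: an adapted substitute for $g$.** Let $K=\lceil(240L^2N^2d/\eta)^2\rceil$ and $\tau=K^{-1/2}$. Given an adapted $\theta$ and an index $j=(k,i,l)$, we construct an $\mathcal F_{k-1}$-measurable $\hat g_j\in[-1,1]$ with
$$\mathbb E[(g_j-\hat g_j)(\chi^u_j-\theta_j)]\le5\tau\qquad\text{for all }u\in\mathcal U.\tag{13}$$
Expectations here are over fresh noise, with all learned functions held fixed. The construction is the boosting argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018).

Start from $\hat g_j=0$. Call the learner with label $(g_j-\hat g_j)/2$ and accuracy $\tau$, obtaining $f$. Estimate
$$\Delta=\mathbb E[(g_j-\hat g_j)(f-\theta_j)]$$
to within $\tau$ from fresh examples.

- If the estimate is at most $2\tau$, stop. Then $\Delta\le3\tau$, and the learner's guarantee gives (13).
- Otherwise $\Delta\ge\tau$. Replace $\hat g_j$ by $\hat g_j+\tau(f-\theta_j)$, clip it to $[-1,1]$, and repeat.

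Each update lowers $\mathbb E(g_j-\hat g_j)^2$ by at least $2\tau\Delta-\tau^2\ge\tau^2$. This quantity is initially at most $1$, so there are at most $K$ updates unless a call or an estimate fails. We cap the number of updates at $K$.

**Step 4: ascent.** Start with $\theta^1=0$. In round $r=1,\dots,K$, define $g^r$ and $\hat g^r$ from $\theta^r$ as above, and set
$$\theta^{r+1}=\Pi_\Theta(\theta^r+\tau\hat g^r).$$
The Euclidean projection $\Pi_\Theta$ is a separate bounded isotonic regression for each $(k,i)$. It therefore takes polynomial time and preserves adaptedness.

We use the regret argument of Zinkevich (2003). Since the projection is nonexpansive,
$$2\tau\langle\hat g^r,\chi^u-\theta^r\rangle\le\|\chi^u-\theta^r\|_2^2-\|\chi^u-\theta^{r+1}\|_2^2+\tau^2n .$$
Summing over $r$ gives $\frac1K\sum_r\langle\hat g^r,\chi^u-\theta^r\rangle\le n\tau$ for every realization of the noise.

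Output $v=A(\theta^r,s)$, where $r$ and $s$ are uniform and are drawn once. Note that $\Gamma n=10L^2N^2d$. If nothing has failed, (11)–(13) give, for every $u\in\mathcal U$,
$$J(u)-\mathbb E_{r,s}J(v)\le\eta/4+6\Gamma n\tau\le\eta/2 .$$

Any two controls with $a\in[-L,L]^{Nd}$ have values of $J$ that differ by at most $4L^2N^2d$. Choose the individual failure probabilities to sum to at most $\eta/(8L^2N^2d)$. Failures then add at most $\eta/2$ to the expected loss, which proves the bound.

**Cost.** There are at most $nK(K+1)$ calls to the learner. To evaluate $\theta^r$ on a noise path, replay the updates on that path. This evaluates each stored function once and requires no further sampling. Examples and samples therefore have polynomial cost.

If $\mathcal U$ is finite, Step 3 only needs a learner for the functions $\{\chi_j^u:u\in\mathcal U\}$. By Hoeffding's inequality and a union bound, empirical maximization is such a learner. It uses $O(\tau^{-2}\log(2|\mathcal U|/\alpha))$ examples for failure probability $\alpha$. This proves the last assertion. ∎

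**The regression variant.** Suppose instead that $\hat g_j\in[-1,1]$ is $\mathcal F_{k-1}$-measurable and $\mathbb E(\hat g_j-\mathbb E_{k-1}g_j)^2\le\tau^2$. Conditioning and the Cauchy–Schwarz inequality give (13) for every $L$-bounded control. In particular it holds for the feedback control $u^*$, whose loss is at most $80\rho_N$ by Theorems 1 and 2. Step 4 then gives the bound stated in Section 3.4.

## F Proof of Theorem 5

Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi''(r)=16\max(1-|r-1|,0)$. Then $\psi$ is convex, $0\le\psi'\le16$, and $\psi(r)\ge16(r-1)$. For $\sigma\in\{\pm1\}^d$ put
$$G_\sigma(x)=\psi\Big(\sum_i\sigma_i\tanh x_i-\frac d2\Big).$$
The family consists of these functions and $G=0$. All satisfy Condition 2 with $L=16$, and $0\le G_\sigma\le8d$. Write $J_\sigma$ and $Z_\sigma$ for the objective and normalizing constant of $G_\sigma$.

For fixed $x$ and uniform $\sigma$, Hoeffding's inequality gives
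$$\mathbb P_\sigma\Big(\sum_i\sigma_i\tanh x_i\ge d/2\Big)\le e^{-d/8}.\tag{14}$$
Outside this event, $G_\sigma$ vanishes near $x$. Couple the runs of the algorithm on $G=0$ and on $G_\sigma$, using the same internal randomness. A union bound over the queries of the first run shows that the two runs differ with probability at most $1/16$.

Since $\tanh y\ge1-2e^{-2y}$, a standard Gaussian $\zeta$ has $\mathbb E\tanh(3+\zeta)\ge1-2e^{-4}>0.96$. The constant control $3\sigma$ therefore gives
$$\log Z_\sigma\ge J_\sigma(3\sigma)\ge16(0.46d-1)-4.5d\ge2d.\tag{15}$$

By (14) and the sign symmetry of $w_1$, every $\sigma$ has $\mathbb P(G_\sigma(w_1)\ne0)\le e^{-d/8}$. Thus $J_\sigma(0)\le8de^{-d/8}\le d/2$, and the zero control has loss at least $d$. By the coupling, its acceptance probability averaged over $\sigma$ is at least $2/3-1/16>1/2$. This proves claim 1.

For claim 2, the control produced on $G=0$ is independent of $\sigma$. By (14), its expected terminal reward under $G_\sigma$, averaged over $\sigma$, is at most $8de^{-d/8}$. When the two runs differ, the reward is at most $8d$. Rewards and control costs are nonnegative, so the control $v$ produced on $G_\sigma$ satisfies
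$$\mathbb E_\sigma\mathbb E\,J_\sigma(v)\le8de^{-d/8}+d/2\le d .$$
Comparison with (15) proves claim 2.

Finally, $G_{\mathbf 1}$ satisfies Condition 1 because $\psi$ is convex and $\tanh$ is increasing. It is the attractive example described at the end of Section 4.2. ∎
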